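\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{cond}{Condition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ob}{\overline{\omega}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Cost of control near the minimal time for the continuity equation with a localized vector field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A crowd that is carried by a vector field through a fixed control region can be steered approximately to a target in any time larger than an explicit minimal time $S$. We ask how large the control must be in time $S+\delta$, as $\delta\to0$. The crowd and the target are absolutely continuous, the control region is a bounded Lipschitz domain, and the agents do not interact.

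For all such data with $0<S<\infty$, we compute the coefficient of $\delta^{1-p}$ in the optimal $L^p$ energy, $1<p<\infty$, and the minimal time under the bound $|u|\le M$ up to $O(M^{-2})$. Under a regularity condition at the times that determine $S$, we find the exact blow-up of the cost for every $1<p\le\infty$. Whatever $p$ is, the constant is given by the $1$-Wasserstein distance between the entry and exit points of the crowd. For a single nondegenerate bottleneck with continuous nonzero fluxes, the energy blows up if and only if $p\ge3/2$. Almost optimal controls are then asymptotic to a scalar pulse times the gradient of a Kantorovich potential.
\end{abstract}

\section{Introduction and main results}

A large crowd is commonly described by a probability measure that solves a continuity equation. An external agent can usually influence it only in a prescribed region $\omega\subset\R^d$. This leads to the control system
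\begin{equation}\label{eq:sys}
\left\{\begin{array}{ll}
\partial_t\mu+\nabla\cdot((v+u)\mu)=0&\mbox{ in }\R^d\times(0,T),\\
\mu(0)=\mu^0,&
\end{array}\right.
\end{equation}
where the vector field $v$ is given and the control $u$ vanishes outside $\omega$.

Duprez, Morancey and Rossi proved the approximate controllability of System \eqref{eq:sys} in \cite{DMR19}, and they computed its minimal time $S$ in \cite{DMR20}. Later works on localized controls deal with stabilization, see \textit{e.g.} \cite{KM26,PR24}. The formula for $S$ rests on the possibility of moving agents inside $\omega$ as fast as one likes. It records when the agents enter and leave $\omega$, but not where they do so.

In this article, we study the price of approaching $S$. \emph{How does the size of the cheapest control behave as $T$ decreases to $S$, and what does this control look like? How much time is lost if the control is subject to a large bound $M$?}

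For linear systems, the blow-up of the cost of fast controls is a classical subject, see \textit{e.g.} \cite{Se88}. Minimal time problems for measures with bounded velocities have been studied by dynamic programming \cite{AK25,CMNP18}. Transport problems in which crossing times are unknowns, with costs of the form $|x-y|^2/t$, appear in \cite{DSG22}, and departure and arrival constraints on networks are considered in \cite{DJK26}. To our knowledge, the asymptotics of the cost of System \eqref{eq:sys} at its minimal time have not been considered.

We denote by $\Phi_t$ the flow of $v$. As in \cite{DMR20}, we set
\[
t^0(x):=\inf\{t\ge0:\Phi_t(x)\in\omega\},\qquad t^1(y):=\inf\{t\ge0:\Phi_{-t}(y)\in\omega\}.
\]
When these times are finite, the \emph{entry point} of $x$ and the \emph{exit point} of $y$ are
\[
a(x):=\Phi_{t^0(x)}(x)\in\ob,\qquad b(y):=\Phi_{-t^1(y)}(y)\in\ob.
\]
The following condition on the initial measure $\mu^0$ and the target $\mu^1$ is in force throughout the article.

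\begin{cond}[Geometric condition]\label{c:geo}
\leavevmode
\begin{enumerate}
\item[(i)] The field $v$ is bounded and Lipschitz. The set $\omega$ is bounded, open and connected, with Lipschitz boundary.
\item[(ii)] The probability measures $\mu^0,\mu^1$ are compactly supported and absolutely continuous. They are not both concentrated in $\omega$.
\item[(iii)] We have $t^0\in L^\infty(\mu^0)$ and $t^1\in L^\infty(\mu^1)$.
\end{enumerate}
\end{cond}

Since $t^0,t^1$ are upper semicontinuous, Item (iii) follows from the geometric condition of \cite{DMR20}. Trajectories of $v$ may be tangent to $\partial\omega$, and they may return to $\omega$ any number of times.

Let $Q_\mu[f](m):=\inf\{t:\mu(f\le t)\ge m\}$ be the quantile function of $f$ under $\mu$. The minimal time of \cite{DMR20} is
\begin{equation}\label{eq:S}
S:=\sup_{0<m<1}\big\{Q_{\mu^0}[t^0](m)+Q_{\mu^1}[t^1](1-m)\big\}\in(0,\infty).
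\end{equation}
Under mild assumptions on $\omega$, it is proved there that approximate controllability holds for $T>S$, and that it fails for those $T<S$ that exceed the suprema of $t^0,t^1$ on the respective supports. We only consider times $T=S+\delta$ with $\delta>0$.

\begin{definition}
A control $u:\R^d\times[0,T]\to\R^d$ is \textbf{admissible} if it is bounded, measurable in $t$, Lipschitz in $x$ uniformly in $t$, and zero outside $\omega$. If $\mu$ is the associated solution to System \eqref{eq:sys}, we set
\[
\|u\|_p:=\Big(\int_0^T\!\!\int|u|^p\,d\mu(t)\,dt\Big)^{1/p}\quad(1<p<\infty),\qquad\|u\|_\infty:=\sup|u|.
\]
A \textbf{steering sequence} at time $T$ is a sequence of admissible controls $u_k$ whose solutions satisfy $\mu_k(T)\to\mu^1$ weakly. The \textbf{cost} $C_p(T)$ is the infimum of $\liminf_k\|u_k\|_p$ over all steering sequences.
\end{definition}

Our results are expressed through the \emph{entry law} and the \emph{exit law}
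\[
\alpha:=(t^0,a)\#\mu^0,\qquad\beta:=(S-t^1,b)\#\mu^1,
\]
which are probability measures on $[0,S]\times\ob$. Let $F,G$ be the distribution functions of their time marginals, and let $\bar\alpha_t,\bar\beta_t$ be the conditional laws of the point given the time $t$. By Lemma \ref{l:transv} below, $F$ and $G$ are absolutely continuous on $(0,S)$. On this interval, the \emph{fluxes} are the measures $\alpha_t:=F'(t)\bar\alpha_t$ and $\beta_t:=G'(t)\bar\beta_t$.

We call $m\in(0,1)$ a \emph{rank}. Its entry time, exit time and \emph{slack} are
\[
\sigma(m):=\inf\{t:F(t)\ge m\},\quad\tau(m):=\inf\{t:G(t)\ge m\},\quad g(m):=\tau(m)-\sigma(m).
\]
Outside a countable set, $S-g(m)$ is the quantity maximized in \eqref{eq:S}. Let $W$ be the $1$-Wasserstein distance associated to the geodesic distance of $\ob$, and set
\[
\ell(m):=W(\bar\alpha_{\sigma(m)},\bar\beta_{\tau(m)}).
\]

\begin{definition}\label{d:crit}
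A time $t_*$ is \textbf{critical} if, for each open interval $J\ni t_*$, the set
\[
A_J:=\{m\in(0,1):\sigma(m)\in J,\ \tau(m)\in J\}
\]
has positive measure. We denote by $Z$ the set of critical times.
\begin{itemize}
\item A critical time $t_*\in(0,S)$ is \textbf{regular} if, for suitable versions of the fluxes, $\alpha_t\to q\alpha_*$ and $\beta_t\to q\beta_*$ weakly as $t\to t_*$, where $q>0$ and $\alpha_*\neq\beta_*$ are probability measures.
\item A critical time $t_*$ is a \textbf{tip} if the supports of $\alpha$ and $\beta$ meet $\{t_*\}\times\ob$ in single points $(t_*,a_*)$ and $(t_*,b_*)$, with $a_*\ne b_*$. We then let $\alpha_*,\beta_*$ be the Dirac masses at $a_*,b_*$.
\end{itemize}
In both cases we set $\ell_*=\ell_*(t_*):=W(\alpha_*,\beta_*)>0$.
\end{definition}

Critical times are the bottlenecks: for $T=S$, the agents who enter $\omega$ at such a time have to leave it at once. Some of our statements require the following condition.

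\begin{cond}[Bottleneck condition]\label{c:bot}
Each critical time is regular or is a tip.
\end{cond}

\begin{remark}
Assume that $v$ is $C^1$, that no trajectory of $v$ re-enters $\omega$, and that $\mu^0,\mu^1$ have continuous densities $f^0,f^1$. Denoting by $n$ the outer normal, a change of variables gives
\[
\alpha_t=(f^0\circ\Phi_{-t})\,(\det D\Phi_{-t})\,(v\cdot n)_-\,\mathcal H^{d-1}_{|\partial\omega},
\]
and a similar formula with $(v\cdot n)_+$ for $\beta_t$. Since $F-G$ is minimal at a critical time $t_*\in(0,S)$, such a time is regular as soon as $F'(t_*)>0$. Tips cover another common situation, in which the bottleneck is caused by the very first or the very last agent.
\end{remark}

\subsection{Minimal time with bounded controls}

Let $T_M$ be the infimum of the times $T>S$ at which there is a steering sequence with $|u_k|\le M$. Let $\Lc$ be the set of functions $\varphi:\ob\to\R$ that are $1$-Lipschitz for the geodesic distance and satisfy $\min\varphi=0$. We define
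\[
S_M:=\sup_{\varphi\in\Lc}\ \sup_{0<m<1}\Big\{Q_{\mu^0}\Big[t^0-\frac{\varphi\circ a}{M}\Big](m)+Q_{\mu^1}\Big[t^1+\frac{\varphi\circ b}{M}\Big](1-m)\Big\}.
\]

\begin{theorem}[Minimal time with bounded controls]\label{th:speed}
Assume Condition \ref{c:geo}.
\begin{enumerate}
\item[(i)] We have $T_M=S_M+O(M^{-2})$ as $M\to\infty$.
\item[(ii)] Assume also Condition \ref{c:bot}, and let $\ell_{\max}:=\sup_{t_*\in Z}\ell_*(t_*)$. Then
\[
T_M=S+\frac{\ell_{\max}}{M}+o\Big(\frac1M\Big)\quad\mbox{and}\quad\lim_{\delta\to0}\delta\,C_\infty(S+\delta)=\ell_{\max}.
\]
\end{enumerate}
\end{theorem}

The bound $M$ applies to every single agent, so one might expect the delay to be given by the longest trip, \textit{i.e.} by an $\infty$-Wasserstein distance. Item (ii) shows that it is given by the mean trip. This can fail without Condition \ref{c:bot}, see Section \ref{s:ex1}.

\subsection{Energy and shape of optimal controls}

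For $1<p<\infty$, we define
\[
I_p(\delta):=\int_0^1\frac{\ell(m)^p}{(g(m)+\delta)^{p-1}}\,dm.
\]

\begin{theorem}[Blow-up of the energy]\label{th:energy}
Assume Condition \ref{c:geo}, and let $1<p<\infty$.
\begin{enumerate}
\item[(i)] We have
\[
\lim_{\delta\to0}\delta^{p-1}C_p(S+\delta)^p=\int_{\{g=0\}}\ell(m)^p\,dm.
\]
This limit is positive if and only if $\{g=0\}$ has positive measure.
\item[(ii)] Assume also Condition \ref{c:bot}. If $I_p(\delta)$ stays bounded as $\delta\to0$, then so does $C_p(S+\delta)$. Otherwise,
\[
C_p(S+\delta)^p\sim I_p(\delta)\quad\mbox{as }\delta\to0.
\]
\end{enumerate}
\end{theorem}

When the supremum in \eqref{eq:S} is a nondegenerate maximum, a critical exponent appears, which does not depend on the dimension.

\begin{corollary}\label{cor}
Assume Condition \ref{c:geo}. Assume that there is only one critical time $t_*$, that it is regular, and that $g(m)\sim\gamma(m-m_*)^2$ near $m_*:=F(t_*)$, with $\gamma>0$. Then, as $\delta\to0$, the cost $C_p(S+\delta)$ is bounded for $1<p<3/2$, and
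\[
C_p(S+\delta)^p\sim
\begin{cases}
\dfrac{\ell_*^{3/2}}{\sqrt\gamma}\,\log\dfrac1\delta&\mbox{if }p=3/2,\\[3mm]
\dfrac{\sqrt\pi\,\Gamma(p-\frac32)}{\Gamma(p-1)}\,\dfrac{\ell_*^p}{\sqrt\gamma}\;\delta^{\frac32-p}&\mbox{if }3/2<p<\infty.
\end{cases}
\]
In particular, $C_2(S+\delta)^2\sim\pi\ell_*^2/\sqrt{\gamma\delta}$.
\end{corollary}

To describe the controls themselves, we introduce the \emph{mass in transit}
\[
r_\delta(t):=F(t)-G(t-\delta).
\]
It is the mass that, at time $t$, has already entered $\omega$ and has not yet left it for good.

\begin{theorem}[Shape of optimal controls]\label{th:shape}
Assume Condition \ref{c:geo}, and let $1<p<\infty$. Assume that there is only one critical time $t_*$, that it is regular, and that $I_p(\delta)\to\infty$. Let $\varphi\in\Lc$ be a Kantorovich potential, \textit{i.e.} $\int\varphi\,d(\beta_*-\alpha_*)=\ell_*$. Fix a sufficiently small open interval $J\ni t_*$ and set
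\[
\bar u_\delta(x,t):=\frac{q\,\ell_*}{r_\delta(t)}\,\one_J(t)\,\one_\omega(x)\nabla\varphi(x).
\]
For each $\delta$, let $(u_{\delta,k})_k$ be a steering sequence at time $S+\delta$, with solutions $\mu_{\delta,k}$, such that $\limsup_k\|u_{\delta,k}\|_p\le(1+o(1))\,C_p(S+\delta)$ as $\delta\to0$. Then
\[
\limsup_{k\to\infty}\int_0^{S+\delta}\!\!\int|u_{\delta,k}-\bar u_\delta|^p\,d\mu_{\delta,k}(t)\,dt=o\big(C_p(S+\delta)^p\big).
\]
\end{theorem}

The field $\bar u_\delta$ does not depend on $p$. Its form explains why the $1$-Wasserstein distance occurs for all exponents. Near $t_*$, the small mass $r_\delta(t)$ has to carry a flux $q$ over a mean distance at least $\ell_*$. Its mean speed is thus at least about $q\ell_*/r_\delta(t)$, and by convexity it is best to give this same speed to everybody. Agents with short trips then overtake the others. The rule behind \eqref{eq:S}, by which agents leave in the order in which they entered, is optimal for the time. For the energy, it can be worse than optimal by an arbitrarily large factor, see Section \ref{s:ex2}. A stationary counterpart of this mechanism is the link between mass optimization and the Monge--Kantorovich problem found by Bouchitt\'e and Buttazzo \cite{BB01}.

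\begin{remark}
Condition \ref{c:bot} excludes, in general, jumps of the fluxes at a critical time. For such data we only claim Items (i) of Theorems \ref{th:speed} and \ref{th:energy}. As in \cite{DMR20}, no bound is imposed on the Lipschitz constants along a steering sequence.
\end{remark}

Section \ref{s:sched} reduces the computation of the cost to a transport problem between $\alpha$ and $\beta$. Theorem \ref{th:speed} is proved in Section \ref{s:speed}. Theorems \ref{th:energy} and \ref{th:shape} and Corollary \ref{cor} are proved in Section \ref{s:energy}. Section \ref{s:ex} contains two examples.

\section{Wasserstein distance, schedules and controls}\label{s:sched}

In this section, we collect the tools used in all the proofs.

\subsection{Wasserstein distance and critical times}

The geodesic distance $d_\omega(a,b)$ is the infimum of the lengths of the curves joining $a$ to $b$ in $\ob$. We denote by $D$ the corresponding diameter of $\ob$. We use two standard properties of bounded Lipschitz domains. First, $|a-b|\le d_\omega(a,b)\le\kappa|a-b|$ for some $\kappa\ge1$. Second, two points $a,b\in\omega$ are joined by polygonal lines in $\omega$ whose lengths are arbitrarily close to $d_\omega(a,b)$; this is seen by pushing a curve along an inward transversal field. We set $c_0:=\kappa\|v\|_\infty$.

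The set $\Lc$ is compact in $C(\ob)$ and its elements take values in $[0,D]$. For probability measures $\nu,\nu'$ on $\ob$, the Kantorovich--Rubinstein formula reads
\begin{equation}\label{eq:KR}
W(\nu,\nu')=\max_{\varphi\in\Lc}\int\varphi\,d(\nu'-\nu),
\end{equation}
and $W$ metrizes weak convergence, see \cite{V03}. The next lemma is proved in the Appendix.

\begin{lemma}\label{l:transv}
\leavevmode
\begin{enumerate}
\item[(i)] For almost every $x$ with $t^0(x)<\infty$, the maps $t^0$ and $a$ are continuous at $x$. Moreover, either $x\in\omega$, or the outer normal $n$ exists at $a(x)$ and $v\cdot n<0$ there.
\item[(ii)] If $N\subset(0,\infty)$ is negligible, then so is $\{x:t^0(x)\in N\}$.
\end{enumerate}
The same holds for $t^1$ and $b$, with $v\cdot n>0$.
\end{lemma}

\begin{lemma}\label{l:Z}
We have $g\ge0$ and $G\le F$. The set $Z$ is compact and nonempty, and $F=G$ on $Z\cap(0,S)$. If a family of open intervals $J$ covers $Z$, then $g$ is essentially bounded away from zero outside the union of the sets $A_J$.
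\end{lemma}

\begin{proof}
Quantile functions are nondecreasing and left continuous, hence lower semicontinuous. The supremum in \eqref{eq:S} is therefore an essential supremum, and the essential infimum of $g$ is $0$. Left continuity gives $g\ge0$ everywhere, \textit{i.e.} $G\le F$.

The support of $(\sigma,\tau)\#dm$ is compact. It thus meets the diagonal, and it does so exactly at the points $(t,t)$ with $t\in Z$. After removing the squares $J\times J$, it lies at a positive distance from the diagonal. Finally, $F(\sigma(m))=m=G(\tau(m))$ when $\sigma(m),\tau(m)\in(0,S)$. By continuity, $F=G$ on $Z\cap(0,S)$.
\end{proof}

\subsection{Schedules}

For a measure $\alpha'$ on $\R\times\ob$ and a continuous function $\theta:\ob\to\R$, we write
\[
\alpha'[\theta]:=\alpha'(\{(t,x):t\le\theta(x)\}).
\]
For constant functions, $\alpha[t]=F(t)$ and $\beta[t]=G(t)$. A superscript $\delta$ denotes a delay by $\delta$ in time, so that $\beta^\delta[\theta]=\beta[\theta-\delta]$.

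\begin{definition}
Let $\alpha',\beta'$ be compactly supported measures on $\R\times\ob$ with the same finite mass. A \textbf{schedule} from $\alpha'$ to $\beta'$ is a measure $\pi$ in the variables $(s,a,s',b)$, with marginals $\alpha'$ in $(s,a)$ and $\beta'$ in $(s',b)$, concentrated on $\{s\le s'\}$. The speed of a trip and the energy of $\pi$ are
\[
V:=\frac{d_\omega(a,b)}{s'-s},\qquad E_p(\pi):=\int\frac{d_\omega(a,b)^p}{(s'-s)^{p-1}}\,d\pi,
\]
where $0/0=0$ and $c/0=\infty$ for $c>0$. We define
\[
K_p(\delta):=\min_\pi E_p(\pi)^{1/p},\qquad K_\infty(\delta):=\min_\pi\|V\|_{L^\infty(\pi)},
\]
where $\pi$ ranges over the schedules from $\alpha$ to $\beta^\delta$.
\end{definition}

Both functionals are weakly lower semicontinuous, so the minima are attained. For a schedule from $\alpha'$ to $\beta'$, the mass in transit $\pi(s\le t<s')$ equals $\alpha'[t]-\beta'[t]$. For a schedule from $\alpha$ to $\beta^\delta$, it is $r_\delta(t)$.

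For a Borel set $A$ of ranks, let $\alpha_A$ be the part of $\alpha$ obtained by drawing $m$ in $A$ with the Lebesgue measure, taking the time $\sigma(m)$, and drawing the point with $\bar\alpha_{\sigma(m)}$. Define $\beta_A$ in the same way from $\tau$ and $\bar\beta$. Schedules from $\alpha_A$ to $\beta_A^\delta$ can be added over a partition of $(0,1)$, and their mass in transit is at most $r_\delta$. Using the same $m$ for the entry and the exit, we get an \emph{ordered schedule} $\pi_A$. It satisfies $s'-s=g(m)+\delta$, hence
\begin{equation}\label{eq:fifo}
E_p(\pi_A)\le D^p\int_A(g+\delta)^{1-p}\,dm.
\end{equation}

Better schedules will be provided by the next lemma. It is a variant of the characterization of causal couplings in a spacetime, see \cite{EM17,Su18}.

\begin{lemma}\label{l:front}
Let $M:\R\to(0,\infty)$ be measurable, bounded, and bounded away from zero. For $t_0\in\R$ and $\varphi\in\Lc$, define the \textbf{front} $\theta:\ob\to[t_0,\infty)$ by $\int_{t_0}^{\theta(x)}M=\varphi(x)$. There is a schedule $\pi$ from $\alpha'$ to $\beta'$ with $d_\omega(a,b)\le\int_s^{s'}M$ almost everywhere if and only if
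\begin{equation}\label{eq:front}
\beta'[\theta]\le\alpha'[\theta]\quad\mbox{for every front }\theta.
\end{equation}
Such a schedule satisfies $E_p(\pi)\le\int M(t)^p\,(\alpha'[t]-\beta'[t])\,dt$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be a primitive of $M$. The fronts are the functions $\Lambda^{-1}\circ\psi$, where $\psi$ is $1$-Lipschitz for $d_\omega$. If $d_\omega(a,b)\le\Lambda(s')-\Lambda(s)$ and $\Lambda(s')\le\psi(b)$, then $\Lambda(s)\le\psi(a)$. Hence \eqref{eq:front} is necessary.

Conversely, we use Strassen's theorem \cite[Th.~11]{St65}: a coupling concentrated on a closed relation exists if $\beta'(B)\le\alpha'(B^-)$ for every compact set $B$, where $B^-$ is the set of points related to some point of $B$. For $B\neq\varnothing$, let
\[
\psi(x):=\max_{(s',b)\in B}\{\Lambda(s')-d_\omega(x,b)\},\qquad\theta:=\Lambda^{-1}\circ\psi.
\]
Then $B\subset B^-=\{(t,x):t\le\theta(x)\}$, so that $\beta'(B)\le\beta'[\theta]\le\alpha'[\theta]=\alpha'(B^-)$.

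By H\"older's inequality, $d_\omega(a,b)^p(s'-s)^{1-p}\le\int_s^{s'}M^p$. Integrating with respect to $\pi$ gives the last statement.
\end{proof}

We will use the following observation. Suppose that $\beta_A^\delta[\theta]>\alpha_A[\theta]$ for a function $\theta$ with values in $[t_0,t_0+\eps]$. Then $\beta_A[t_0+\eps]>\alpha_A[t_0]$, and thus
\begin{equation}\label{eq:viol}
\{m\in A:t_0<\sigma(m)\le\tau(m)\le t_0+\eps\}\mbox{ has positive measure.}
\end{equation}
In particular, as $\eps\to0$, such times $t_0$ can only accumulate at critical times.

Lower bounds will be local in time. For a schedule of finite energy and an interval $J$, set
\[
E_p(\pi,J):=\int V^p\,\big|[s,s']\cap J\big|\,d\pi.
\]
This quantity is additive in $J$, and $E_p(\pi,\R)=E_p(\pi)$. We write $p':=p/(p-1)$.

\begin{lemma}\label{l:test}
Let $\pi$ be a schedule of finite energy from $\alpha$ to $\beta^\delta$. Let $\varphi\in\Lc$, and let $\zeta\ge0$ be a Lipschitz function vanishing outside an interval $J$. Then
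\[
\int\zeta(t)\varphi(x)\,d(\beta^\delta-\alpha)\le D\int|\zeta'|\,r_\delta\,dt+E_p(\pi,J)^{1/p}\Big(\int\zeta^{p'}r_\delta\,dt\Big)^{1/p'}.
\]
\end{lemma}

\begin{proof}
Interpolate affinely between $\varphi(a)$ at time $s$ and $\varphi(b)$ at time $s'$. The interpolant has values in $[0,D]$ and slope at most $V$. Hence
\[
\zeta(s')\varphi(b)-\zeta(s)\varphi(a)\le\int_s^{s'}(D|\zeta'|+V\zeta)\,dt.
\]
Integrate with respect to $\pi$ and apply H\"older's inequality.
\end{proof}

The last lemma evaluates the mass lying below an almost flat front.

\begin{lemma}\label{l:tilt}
Let $t_k\in\R$ and $h_k>0$. Let $\alpha'$ and $\nu$ be finite measures on $\R\times\ob$ and on $\ob$ such that
\[
\frac1{h_k}\int_{(t_k,t_k+ch_k]\times\ob}f(x)\,d\alpha'\longrightarrow c\int f\,d\nu\quad\mbox{for all }c\ge0,\ f\in C(\ob).
\]
Then $\alpha'[t_k+h_k\psi]=\alpha'[t_k]+h_k\int\psi\,d\nu+o(h_k)$, uniformly for $\psi\ge0$ in a compact subset of $C(\ob)$.
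\end{lemma}

\begin{proof}
Fix $\psi$ and $\eps>0$. Take a finite continuous partition of unity $(f_i)$ and constants $c_i\ge0$ such that $c_i\le\psi\le c_i+\eps$ on the support of $f_i$. Then
\[
\sum_if_i(x)\one_{\{0<z\le c_i\}}\le\one_{\{0<z\le\psi(x)\}}\le\sum_if_i(x)\one_{\{0<z\le c_i+\eps\}}.
\]
Taking $z=(t-t_k)/h_k$ and integrating gives the result for $\psi$. Uniformity follows from monotonicity in $\psi$, by using a finite $\eps$-net.
\end{proof}

If $t_*$ is regular, the lemma applies to $\alpha$ and $\beta$, with $\nu=q\alpha_*$ and $\nu=q\beta_*$, for all sequences $t_k\to t_*$ and $h_k\to0$.

\subsection{Comparison of schedules and controls}

We now show that the cost is given by the best schedule, up to a bounded error. This is a localized form of the Benamou--Brenier formula \cite{BB00}. The main point is to realize a schedule with Lipschitz controls supported in $\omega$.

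\begin{proposition}\label{p:red}
For $1<p\le\infty$, $\delta>0$ and $T=S+\delta$, we have
\[
|C_p(T)-K_p(\delta)|\le c_0\,T^{1/p}.
\]
\end{proposition}

\begin{proof}
We write the proof for $p<\infty$. For $p=\infty$, the integral estimates are replaced by the pointwise bounds from which they are derived.

\textbf{Step 1: From controls to schedules.} Let $u$ be admissible. Let $X$ be the controlled trajectory starting from a point $x$ with $t^0(x)\le S$, which holds $\mu^0$-almost everywhere, and let $y:=X(T)$. By uniqueness, $X$ follows $v$ up to the time $s:=t^0(x)$. It visits $\omega$ before time $T$: otherwise it would follow $v$ on $[0,T]$ without entering $\omega$, although $t^0(x)<T$. Backward from $y$, it follows $v$ and avoids $\omega$ at all times larger than $s':=T-t^1(y)$. Therefore $s\le s'$, $X(s)=a(x)$, $X(s')=b(y)$, and all visits to $\omega$ take place in $[s,s']$.

Replacing each excursion of $X_{|[s,s']}$ outside $\ob$ by a geodesic, we get
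\[
d_\omega(a(x),b(y))\le\int_s^{s'}|u(X(t),t)|\,dt+c_0(s'-s).
\]
By the inequalities of H\"older and Minkowski, the law $\pi$ of $(s,a(x),s',b(y))$ under $\mu^0$ satisfies $E_p(\pi)^{1/p}\le\|u\|_p+c_0T^{1/p}$. Its first marginal is $\alpha$. Along a steering sequence, its second marginal converges weakly to $\beta^\delta$, since $(t^1,b)$ is continuous $\mu^1$-almost everywhere by Lemma \ref{l:transv}. Compactness and lower semicontinuity give $K_p(\delta)\le C_p(T)+c_0T^{1/p}$.

\textbf{Step 2: From schedules to random trajectories.} Let $\pi$ be an optimal schedule, which has finite energy by \eqref{eq:fifo}. By disintegration, it is the law of $(t^0(x),a(x),T-t^1(y),b(y))$ for a random pair $(x,y)$ with marginals $\mu^0,\mu^1$. Fix $\eta>0$. We join $x$ to $y$ by a trajectory $X$ as follows.

If $s=s'$, then $a=b$ and $y=\Phi_T(x)$, and we set $X(t):=\Phi_t(x)$. If $s<s'$, choose rational times $s<s_1<s_2<s'$ such that $\Phi_{s_1}(x)$ and $\Phi_{s_2-T}(y)$ lie in $\omega$ and are joined in $\omega$ by a polygonal line of length at most $(V+\eta)(s_2-s_1)$, with rational intermediate vertices. Let $X$ follow $v$ outside $[s_1,s_2]$, and run along this line at constant speed on $[s_1,s_2]$. There are countably many possible choices, and taking the first valid one makes $X$ measurable in $(x,y)$.

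Outside an event of probability $\eta$, the polygonal lines lie in a fixed compact set $H\subset\omega$ and $V$ is bounded. On the exceptional event, we replace $X(t)$ by $\Phi_t(x)$. Then $w:=\dot X-v(X)$ is bounded, and
\begin{equation}\label{eq:w}
|w(t)|\le(V+\eta+\|v\|_\infty)\one_{[s,s']}(t).
\end{equation}
Let $\nu_t$ be the law of $X(t)$, and define the vector measure $P_t(B):=\mathbb E[w(t)\one_B(X(t))]$. It is supported in $H$, and
\[
\partial_t\nu+\nabla\cdot(v\nu+P)=0,\qquad\nu_0=\mu^0,\qquad\|\nu_T-\mu^1\|_{L^1}\le2\eta.
\]
Outside $H$ we have $\nu_t\le\Phi_t\#\mu^0+\Phi_{t-T}\#\mu^1$, so $\nu_t$ is absolutely continuous there.

\textbf{Step 3: Regularization.} Let $\varrho_\eps$ be a standard mollifier supported in $B_\eps(0)$, and let $L$ be the Lipschitz constant of $v$. Set
\[
\nu^\eps:=\nu*\varrho_\eps,\qquad P^\eps:=P*\varrho_\eps,\qquad c^\eps:=(v\nu)*\varrho_\eps-v\nu^\eps,
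\]
so that $|c^\eps|\le L\eps\nu^\eps$. Take $\chi\in C_c^\infty(\omega;[0,1])$ equal to $1$ near $H$, and $\psi\in C_c^\infty(\R^d;[0,1])$ equal to $1$ on $\omega$. Define
\[
u^\eps:=\frac{P^\eps+\chi c^\eps}{\nu^\eps+\eps},\qquad f^\eps:=\nu^\eps+\eps\psi.
\]
For small $\eps$, the control $u^\eps$ is admissible and $|u^\eps|\le\|w\|_{L^\infty}+L\eps$. A direct computation gives
\begin{equation}\label{eq:source}
\partial_tf^\eps+\nabla\cdot((v+u^\eps)f^\eps)=\eps\nabla\cdot(v\psi)+\nabla\chi\cdot c^\eps-(1-\chi)\nabla\cdot c^\eps.
\end{equation}
We use the commutator lemma of Friedrichs, see \cite[Lemma II.1]{DL89}: for $f\in L^1(\R^d)$ with compact support, $\nabla\cdot((vf)*\varrho_\eps-v(f*\varrho_\eps))$ tends to $0$ in $L^1$, and its norm is at most $CL\|f\|_{L^1}$. For small $\eps$, the last term of \eqref{eq:source} only involves the restriction of $\nu_t$ to $\R^d\setminus H$. Hence the right-hand side of \eqref{eq:source} tends to $0$ in $L^1(\R^d\times(0,T))$.

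Let $\mu^\eps$ solve System \eqref{eq:sys} with the control $u^\eps$. The flow of a Lipschitz field preserves the $L^1$ norm of densities, whatever its Lipschitz constant. Duhamel's formula thus gives $\sup_t\|\mu^\eps(t)-f^\eps(t)\|_{L^1}\to0$. In particular, $\mu^\eps(T)\to\nu_T$ in $L^1$. By H\"older's inequality,
\[
|u^\eps|^pf^\eps\le\mathbb E\big[(|w(t)|+L\eps)^p\varrho_\eps(\cdot-X(t))\big].
\]
Since $u^\eps$ is bounded uniformly in $\eps$, we deduce from \eqref{eq:w} that
\[
\limsup_{\eps\to0}\|u^\eps\|_p\le K_p(\delta)+(\eta+c_0)T^{1/p}.
\]
A diagonal argument as $\eta\to0$ provides the required steering sequence.
\end{proof}

\section{Minimal time with bounded controls}\label{s:speed}

In this section, we prove Theorem \ref{th:speed}. By Lemma \ref{l:front} with a constant $M$, we have $K_\infty(\delta)\le M$ if and only if
\begin{equation}\label{eq:hall}
\beta\big[t-\delta+\varphi/M\big]\le\alpha\big[t+\varphi/M\big]\quad\mbox{for all }t\in\R,\ \varphi\in\Lc.
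\end{equation}

\begin{proof}[Proof of Theorem \ref{th:speed}]
\textbf{Item (i).} With $T=S+\delta$, inequality \eqref{eq:hall} reads
\[
\mu^1\big(T-t^1-\varphi\circ b/M\le t\big)\le\mu^0\big(t^0-\varphi\circ a/M\le t\big).
\]
It holds for all $t$ if and only if the corresponding quantile functions are ordered in the opposite way almost everywhere. Recall that $Q_\mu[T-f](m)=T-Q_\mu[f](1-m)$ outside a countable set, and that quantile functions are lower semicontinuous. We obtain
\begin{equation}\label{eq:equiv}
K_\infty(\delta)\le M\iff S+\delta\ge S_M.
\end{equation}
The choice $\varphi=0$ shows that $S_M\ge S$. By Proposition \ref{p:red}, it follows that $S_{M+c_0}\le T_M\le S_{M'}$ whenever $0<M'<M-c_0$. Since $0\le\varphi\le D$, the quantity $S_M$ is a $D$-Lipschitz function of $1/M$. Hence, for $M>c_0$,
\[
|T_M-S_M|\le\frac{Dc_0}{M(M-c_0)}.
\]

\textbf{Item (ii).} By Item (i), \eqref{eq:equiv} and Proposition \ref{p:red}, it is enough to prove that $\delta K_\infty(\delta)\to\ell_{\max}$. We thus study \eqref{eq:hall} for $M=\lambda/\delta$, with $\lambda>0$ fixed. If $t_*$ is regular, Lemma \ref{l:tilt} gives, as $(t,\delta)\to(t_*,0)$ and uniformly in $\varphi\in\Lc$,
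\begin{multline}\label{eq:exp}
\alpha[t+\delta\varphi/\lambda]-\beta[t-\delta+\delta\varphi/\lambda]\\
=F(t)-G(t)+q\delta\Big(1-\frac1\lambda\int\varphi\,d(\beta_*-\alpha_*)\Big)+o(\delta).
\end{multline}

\textbf{Step 1:} Let $t_*\in Z$ and $\lambda<\ell_*(t_*)$. We show that \eqref{eq:hall} fails for all small $\delta$.

If $t_*$ is regular, take $t=t_*$ and a maximizer $\varphi$ in \eqref{eq:KR} for $(\alpha_*,\beta_*)$. Then \eqref{eq:exp} is negative for small $\delta$.

If $t_*$ is a tip, take $\varphi\in\Lc$ equal to $0$ near $a_*$ and to a constant $\lambda'\in(\lambda,\ell_*)$ near $b_*$. For small $\delta$ and for $t$ in a fixed neighborhood of $t_*$, inequality \eqref{eq:hall} becomes $G(t+\eps)\le F(t)$, with $\eps:=\delta(\lambda'/\lambda-1)>0$. The choice $t=\tau(m)-\eps$ would then give $g(m)\ge\eps$ whenever $\tau(m)$ is close to $t_*$. This is impossible, since $t_*$ is critical.

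\textbf{Step 2:} Let $\lambda>\ell_{\max}$. Assume by contradiction that \eqref{eq:hall} fails for some $(\delta_k,t_k,\varphi_k)$ with $\delta_k\to0$. By \eqref{eq:viol}, a subsequence of $t_k$ converges to some $t_*\in Z$.

If $t_*$ is regular, then \eqref{eq:exp} is at least $q\delta_k(1-\ell_*/\lambda)+o(\delta_k)$, which is positive for large $k$.

If $t_*$ is a tip, take $\eta>0$ with $\ell_*+2\eta\le\lambda$. For large $k$,
\begin{align*}
\beta[t_k-\delta_k+\delta_k\varphi_k/\lambda]&\le G\big(t_k-\delta_k+\delta_k(\varphi_k(b_*)+\eta)/\lambda\big)\\
&\le F\big(t_k+\delta_k(\varphi_k(a_*)-\eta)/\lambda\big)\le\alpha[t_k+\delta_k\varphi_k/\lambda].
\end{align*}
In both cases we reach a contradiction.
\end{proof}

\section{Energy and shape of optimal controls}\label{s:energy}

In this section $1<p<\infty$, and we write $r$ for $r_\delta$. By Proposition \ref{p:red}, we may replace $C_p(S+\delta)$ by $K_p(\delta)$ in Theorem \ref{th:energy}. We first treat the ranks without slack. We then study a neighborhood of a critical time, and we finally combine the local estimates.

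\subsection{Ranks without slack}

\begin{proof}[Proof of Theorem \ref{th:energy}, Item (i)]
\textbf{Step 1: Good times.} Let $A_0:=\{g=0\}$ and $Z_0:=\{t\in(0,S):F(t)=G(t)\}$. By Lemma \ref{l:transv}, $G$ has no jump at $0$ and $F$ has no jump at $S$. Thus, for almost every $m\in A_0$, the time $\sigma(m)=\tau(m)$ lies in $(0,S)$, and hence in $Z_0$. Conversely, if $\sigma(m)\in Z_0$, then $G(\sigma(m))=m$, so that $g(m)=0$.

It follows that $\alpha':=\alpha_{A_0}$ and $\beta':=\beta_{A_0}$ are the restrictions of $\alpha$ and $\beta$ to the times in $Z_0$. They have the same time marginal $q_t\one_{Z_0}\,dt$, where $q_t:=F'(t)=G'(t)$ almost everywhere on $Z_0$. With $\ell_t:=W(\bar\alpha_t,\bar\beta_t)$, we have
\[
\int_{A_0}\ell(m)^p\,dm=\int_{Z_0}\ell_t^p\,q_t\,dt.
\]
By Lemma \ref{l:transv}, for $q_t\,dt$-almost every $t\in Z_0$, the measures $\bar\alpha_t$ and $\bar\beta_t$ are concentrated on $\{v\cdot n<0\}$ and $\{v\cdot n>0\}$. Hence $\ell_t>0$, which proves the positivity statement.

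Call $t\in Z_0$ \emph{good} if $F'(t)=G'(t)>0$ and $t$ is a Lebesgue point of the fluxes of $\alpha,\beta,\alpha',\beta'$ tested against each $f\in C(\ob)$. As $C(\ob)$ is separable, $q_t\,dt$-almost every $t\in Z_0$ is good. Fix an integer $N\ge2$, divide $\R$ into blocks of length $N\delta$, and let $J_\delta(t)$ be the block containing $t$.

\textbf{Step 2: Lower bound.} Let $\pi_\delta$ be optimal, let $t$ be good, and let $J:=J_\delta(t)$. We have $r=(q_t+o(1))\delta$ uniformly on $J$. Apply Lemma \ref{l:test} with a maximizer $\varphi$ in \eqref{eq:KR} for $(\bar\alpha_t,\bar\beta_t)$, and with $\zeta:=\min\{1,\operatorname{dist}(\cdot,J^c)/\delta\}$. Since $\int\zeta=(N-1)\delta$ and $\int|\zeta'|=2$, we get
\[
q_t\delta\big((N-1)\ell_t-2D+o(1)\big)\le E_p(\pi_\delta,J)^{1/p}\big((q_t+o(1))N\delta^2\big)^{1/p'}.
\]
Therefore
\[
\liminf_{\delta\to0}\ \delta^{p-1}\,\frac{E_p(\pi_\delta,J_\delta(t))}{N\delta}\ge q_t\Big(\ell_t-\frac{3D}N\Big)_+^p.
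\]
The integral in $t$ of $E_p(\pi_\delta,J_\delta(t))/(N\delta)$ is $K_p(\delta)^p$. We apply Fatou's lemma and then let $N\to\infty$ to obtain the lower bound.

\textbf{Step 3: Upper bound.} Outside $A_0$ we use an ordered schedule. Its energy is $o(\delta^{1-p})$, by \eqref{eq:fifo} and dominated convergence.

For a block $J=(j,j+N\delta]$, let $\alpha'_J,\beta'_J$ be the restrictions of $\alpha',\beta'$ to the times in $J$. Let $e_J$ be the least energy of a schedule from $\alpha'_J$ to $(\beta'_J)^\delta$, divided by the mass of $\alpha'_J$. Blocks of zero mass are ignored. By \eqref{eq:fifo}, $\delta^{p-1}e_J\le D^p$. Adding the schedules gives
\begin{equation}\label{eq:blocks}
K_p(\delta)^p\le\int_{Z_0}e_{J_\delta(t)}\,q_t\,dt+o(\delta^{1-p}).
\end{equation}

Fix $\eta>0$, $N>1+2D/\eta$ and a good time $t$. Let $J:=J_\delta(t)$ and $\lambda:=\ell_t+\eta\le D+\eta$. Define
\[
J':=\big[j+(1+D/\eta)\delta,\ j+(N-D/\eta)\delta\big],\qquad
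M:=\begin{cases}\lambda/\delta&\mbox{on }J',\\(D+\eta)/\delta&\mbox{elsewhere.}\end{cases}
\]
We check \eqref{eq:front} for small $\delta$. Since $M\ge\lambda/\delta$, each front has the form $\theta=t_0+\delta\psi$ with $\lambda\psi\in\Lc$.
\begin{itemize}
\item If $[t_0,\max\theta]$ does not meet $J'$, then $\theta\le t_0+\delta$. Hence $\beta'_J[\theta-\delta]\le\beta'_J[t_0]=\alpha'_J[t_0]\le\alpha'_J[\theta]$.
\item Otherwise, $\theta$ and $\theta-\delta$ take their values in $\overline J$. Lemma \ref{l:tilt} applies, because $t$ is good and $|t_0-t|\le N\delta$. Uniformly over these fronts,
\[
\alpha'_J[\theta]-\beta'_J[\theta-\delta]=q_t\delta\Big(1-\int\psi\,d(\bar\beta_t-\bar\alpha_t)+o(1)\Big)\ge q_t\delta\Big(1-\frac{\ell_t}\lambda+o(1)\Big)>0.
\]
\end{itemize}
The mass in transit is at most $(q_t+o(1))\delta$, and it vanishes outside $[j,j+(N+1)\delta]$. The mass of $\alpha'_J$ is $(q_t+o(1))N\delta$. Thus Lemma \ref{l:front} gives
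\[
\limsup_{\delta\to0}\delta^{p-1}e_{J_\delta(t)}\le(\ell_t+\eta)^p+\frac{(2+2D/\eta)(D+\eta)^p}N.
\]
We conclude by applying the reverse Fatou lemma in \eqref{eq:blocks}, and by letting first $N\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Energy near a critical time}

For an open interval $J$, set $Y_J:=\int_{A_J}(g+\delta)^{1-p}\,dm$. In the next proposition, $O(1)$ denotes a quantity that stays bounded as $\delta\to0$. The bound may depend on $J$ and $\eta$, but not on the schedule.

\begin{proposition}\label{p:loc}
Let $t_*\in Z$ be regular or a tip, and let $\eta\in(0,1)$. There is $\rho>0$ with the following property. Let $J=(j_1,j_2)\subset(t_*-\rho,t_*+\rho)$ meet $Z$, with $j_1,j_2\notin Z$. Then, for small $\delta$:
\begin{enumerate}
\item[(i)] $|\ell(m)-\ell_*|\le\eta\ell_*$ for almost every $m\in A_J$;
\item[(ii)] some schedule from $\alpha_{A_J}$ to $\beta^\delta_{A_J}$ has energy at most $(1+\eta)^p\ell_*^pY_J+O(1)$;
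\item[(iii)] each schedule $\pi$ of finite energy from $\alpha$ to $\beta^\delta$ satisfies
\[
E_p(\pi,J)\ge(1-\eta)^p\ell_*^pY_J-O(1).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Steps 1--3 deal with a regular time, and Step 4 with a tip. We assume $\delta<\rho$. We denote by $o_\rho(1)$ any quantity that tends to $0$ with $\rho$, uniformly in $J$, $\delta$ and the other variables.

\textbf{Step 1: Preliminaries.} Let $t_*$ be regular. Item (i) holds because $W$ metrizes weak convergence. On $(t_*-3\rho,t_*+3\rho)$, both $F'$ and $G'$ equal $q+o_\rho(1)$. For small $\rho$, the critical times in this interval are thus exactly the zeros of $F-G$. Moreover, $r>0$ and $r'=o_\rho(1)$ on $J$.

We have $A:=A_J=(F(j_1),G(j_2))$. Set $k_1:=\tau(F(j_1))$ and $k_2:=\sigma(G(j_2))$. By strict monotonicity, $Z\cap\overline J\subset(k_1,k_2)\subset J$. The measure $\alpha_A$ is the restriction of $\alpha$ to the times in $(j_1,k_2)$, and $\beta_A$ is the restriction of $\beta$ to the times in $(k_1,j_2)$. Hence, if $\theta$ takes its values in $(k_1,k_2)$,
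\begin{equation}\label{eq:trunc}
\alpha_A[\theta]=\alpha[\theta]-F(j_1),\qquad\beta_A[\theta]=\beta[\theta]-F(j_1).
\end{equation}

For $t\in(j_1,k_2)$ and $m=F(t)$, we have
\[
r(t)=G(\tau(m))-G(\sigma(m)-\delta)=(q+o_\rho(1))(g(m)+\delta).
\]
On $[k_2,j_2]$, the function $r\ge F-G$ is bounded away from zero. The change of variables $m=F(t)$ then gives
\begin{equation}\label{eq:R}
q^pR=(1+o_\rho(1))\,Y_J+O(1),\qquad\mbox{where }R:=\int_Jr^{1-p}\,dt.
\end{equation}

\textbf{Step 2: Item (ii).} There is $\eps>0$, independent of $\delta$, such that \eqref{eq:viol} implies $[t_0-\eps,t_0+\eps]\subset(k_1,k_2)$. Indeed, as $\eps\to0$, the times $t_0$ satisfying \eqref{eq:viol} can only accumulate in $Z\cap\overline J$. We may assume that $\delta<\eps<\rho$. Let $\lambda:=(1+\eta/2)\ell_*$, and define
\[
M(t):=\frac D\eps+\frac{\lambda q}{r(t)}\quad\mbox{for }t\in J,\qquad M(t):=\frac D\eps\quad\mbox{for }t\notin J.
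\]

Assume that \eqref{eq:front} fails for $\alpha_A,\beta_A^\delta$ and the front $\theta$ associated to some $(t_0,\varphi)$. This front takes its values in $[t_0,t_0+\eps]$, so \eqref{eq:viol} holds. Thus $\theta$ and $\theta-\delta$ take their values in $(k_1,k_2)$.

Let $h:=1/M(t_0)$. Then $h\le\rho/D$ and $r(t_0)\ge\lambda qh$. On $J$ we have $|(1/M)'|\le|r'|/(\lambda q)=o_\rho(1)$. Now $\theta=\Theta\circ\varphi$, where $\Theta'=1/M(\Theta)$ and $\Theta(0)=t_0$. Gronwall's lemma yields $\Theta'=(1+o_\rho(1))h$ on $[0,D]$, that is,
\[
\theta=t_0+(1+o_\rho(1))\,h\varphi.
\]
By \eqref{eq:trunc}, Lemma \ref{l:tilt} and monotonicity with respect to $\theta$,
\begin{align*}
\alpha_A[\theta]-\beta_A[\theta-\delta]&=r(t_0)-qh\Big(\int\varphi\,d(\beta_*-\alpha_*)+o_\rho(1)\Big)\\
&\ge qh\,(\lambda-\ell_*-o_\rho(1)).
\end{align*}
For small $\rho$ this is positive, which is a contradiction.

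Hence Lemma \ref{l:front} provides a schedule $\pi$ from $\alpha_A$ to $\beta_A^\delta$ with $E_p(\pi)\le\int M^pr\,dt$. By Minkowski's inequality, $E_p(\pi)^{1/p}\le\lambda qR^{1/p}+O(1)$. Together with \eqref{eq:R}, this proves Item (ii).

\textbf{Step 3: Item (iii).} Let $\chi\in C_c^\infty(J;[0,1])$ be equal to $1$ near $Z\cap J$. Let $\zeta:=\chi r^{1-p}$, and let $\varphi$ be a maximizer in \eqref{eq:KR} for $(\alpha_*,\beta_*)$. On $J\cap\{\chi\ne1\}$, the function $r$ is bounded away from zero. Therefore
\begin{equation}\label{eq:zeta}
\int\zeta\varphi\,d(\beta^\delta-\alpha)=(q\ell_*+o_\rho(1))R+O(1),\qquad\int|\zeta'|\,r\,dt\le o_\rho(1)R+O(1).
\end{equation}
Moreover, $\int\zeta^{p'}r\,dt\le R$. Lemma \ref{l:test} and Young's inequality give, with a constant $c=q\ell_*-o_\rho(1)>0$,
\[
cR-O(1)\le E_p(\pi,J)^{1/p}R^{1/p'}\le\frac{E_p(\pi,J)}{p\,c^{p-1}}+\frac{cR}{p'}.
\]
Thus $E_p(\pi,J)\ge c^pR-O(1)$, and Item (iii) follows from \eqref{eq:R}.

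\textbf{Step 4: The case of a tip.} By compactness, we can choose $\rho$ such that $|d_\omega(a,b)-\ell_*|\le\eta\ell_*$ for all points of the supports of $\alpha$ and $\beta$ whose times lie within $2\rho$ of $t_*$. This gives Item (i), and also Item (ii) with an ordered schedule. For Item (iii), it remains to prove that
\begin{equation}\label{eq:tip}
\int_{\{s,s'\in J\}}(s'-s)^{1-p}\,d\pi\ge Y_J-O(1).
\end{equation}
This is a local version of the optimality of the monotone coupling for convex costs on the line.

Choose $\eps>0$ such that $J':=(j_1+\eps,j_2-\eps)$ contains $Z\cap J$. Let $0<z\le\eps$ and $t\in(j_1+\eps,j_2)$. The event $\{s'\le t<s+z\}$ forces $s,s'\in J$, and
\[
\pi(s'\le t<s+z)\ge\big(G(t-\delta)-F(t-z)\big)_+=\big|\{m:\tau(m)+\delta\le t<\sigma(m)+z\}\big|.
\]
Integrating in $t$, we obtain
\[
\int_{\{s,s'\in J\}}\big(z-(s'-s)\big)_+\,d\pi\ge\int_{A_{J'}}\big(z-(g+\delta)\big)_+\,dm.
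\]
For $h>0$ we have $h^{1-p}=p(p-1)\int_0^\infty(z-h)_+z^{-p-1}\,dz$, and the values $z>\eps$ contribute at most $p\eps^{1-p}$. Hence the left-hand side of \eqref{eq:tip} is at least $Y_{J'}-p\eps^{1-p}$. Finally, $Y_J-Y_{J'}=O(1)$, by Lemma \ref{l:Z} applied to the intervals $(-\infty,j_1)$, $J'$ and $(j_2,\infty)$.
\end{proof}

\subsection{Proofs of Theorem \ref{th:energy}, Item (ii), and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{th:energy}, Item (ii)]
Assume first that $Z$ contains an open interval. On this interval, $F=G$ and $F$ is not constant. Thus $\{g=0\}$ has positive measure. By Item (i) and dominated convergence, $\delta^{p-1}K_p(\delta)^p$ and $\delta^{p-1}I_p(\delta)$ have the same positive limit.

Assume now that $Z$ has empty interior, and fix $\eta\in(0,1)$. Cover $Z$ by finitely many of the intervals $(t_*-\rho,t_*+\rho)$ given by Proposition \ref{p:loc}. Subdivide $[-1,S+1]$ by finitely many points outside $Z$, so finely that each open piece $J$ meeting $Z$ lies in one of these intervals. The corresponding sets $A_J$ are disjoint. By Lemma \ref{l:Z}, the remaining ranks contribute $O(1)$ to $I_p(\delta)$ and to \eqref{eq:fifo}. Summing the estimates of Proposition \ref{p:loc} over the pieces, we get
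\[
\Big(\frac{1-\eta}{1+\eta}\Big)^pI_p(\delta)-O(1)\le K_p(\delta)^p\le\Big(\frac{1+\eta}{1-\eta}\Big)^pI_p(\delta)+O(1).
\]
Since $I_p$ is monotone and $\eta$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Lemma \ref{l:Z}, the ranks outside any neighborhood of $m_*$ contribute $O(1)$ to $I_p(\delta)$. Moreover, $\ell(m)\to\ell_*$ as $m\to m_*$. It thus suffices to study $\int_{-\eps}^\eps(\delta+\gamma z^2)^{1-p}\,dz$. This integral is bounded for $p<3/2$, and it is equivalent to $\gamma^{-1/2}\log(1/\delta)$ for $p=3/2$. For $p>3/2$, it is equivalent to
\[
\gamma^{-1/2}\delta^{\frac32-p}\int_\R(1+z^2)^{1-p}\,dz=\gamma^{-1/2}\delta^{\frac32-p}\,\frac{\sqrt\pi\,\Gamma(p-\frac32)}{\Gamma(p-1)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:shape}}

The idea is that an almost optimal control almost achieves equality in the H\"older inequality behind Lemma \ref{l:test}.

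\begin{proof}[Proof of Theorem \ref{th:shape}]
\textbf{Step 1:} Let $R$, $\chi$ and $\zeta=\chi r^{1-p}$ be as in the proof of Proposition \ref{p:loc}. Since $Z=\{t_*\}$, the times of $J$ outside any neighborhood of $t_*$ contribute $O(1)$ to all the integrals in \eqref{eq:R} and \eqref{eq:zeta}. As $I_p(\delta)\to\infty$, we have $R\to\infty$, and the measure $R^{-1}r^{1-p}\one_J\,dt$ concentrates at $t_*$. The terms $o_\rho(1)$ can therefore be replaced by $o(1)$ as $\delta\to0$. Since $r$ is small near $t_*$, we also have $\int\zeta r\,dt=o(R)$. With Theorem \ref{th:energy}, this gives $C_p(S+\delta)\sim q\ell_*R^{1/p}$ and
\begin{equation}\label{eq:sh1}
\int\zeta\varphi\,d(\beta^\delta-\alpha)\sim q\ell_*R,\qquad\int(|\zeta'|+\zeta)\,r\,dt=o(R).
\end{equation}

\textbf{Step 2:} Write $u:=u_{\delta,k}$ and $\mu:=\mu_{\delta,k}$. Norms and scalar products are taken with respect to $d\mu(t)\,dt$. All the estimates below hold for $k$ large enough, depending on $\delta$.

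Consider the schedule associated to $u$ in Step 1 of the proof of Proposition \ref{p:red}. Let $\beta_k$ be its second marginal and $r^k$ its mass in transit. As $k\to\infty$, we have $\beta_k\to\beta^\delta$ weakly, hence $r^k\to r$ pointwise and boundedly on $J$. Moreover, $\mu(t)(\omega)\le r^k(t)$ for almost every $t$.

Extend $\varphi$ to a $\kappa$-Lipschitz function from $\R^d$ to $[0,D]$. Since $\mu(t)$ is absolutely continuous, the chain rule holds at almost every time along almost every trajectory $X$. Integrate the derivative of $\zeta(t)\varphi(X(t))$ over $[s,s']$, and then with respect to $\mu^0$. With $\xi:=\zeta\one_\omega\nabla\varphi$, we find
\[
\int\zeta\varphi\,d(\beta_k-\alpha)\le\int(D|\zeta'|+c_0\zeta)\,r^k\,dt+\langle\xi,u\rangle.
\]
By \eqref{eq:sh1}, this implies $\langle\xi,u\rangle\ge(1-o(1))\,q\ell_*R$.

\textbf{Step 3:} The measure $R^{-1}r^{-p}\one_J\one_\omega\,d\mu(t)\,dt$ has mass at most $1+o(1)$, and $|\nabla\varphi|\le1$ in $\omega$. Together with the assumption on $u$, this gives
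\[
\|\xi\|_{p'}\le(1+o(1))R^{1/p'},\qquad\max\{\|u\|_p,\|\bar u_\delta\|_p\}\le(1+o(1))\,q\ell_*R^{1/p}.
\]
Step 2 and H\"older's inequality then force $\|\xi\|_{p'}^{p'}\ge(1-o(1))R$. Hence the above measure has mass $1+o(1)$, and the function $\chi|\nabla\varphi|\le1$ tends to $1$ in this measure. It follows that $\langle\xi,\bar u_\delta\rangle\ge(1-o(1))\,q\ell_*R$. Testing $u+\bar u_\delta$ against $\xi$, we obtain
\[
\|u+\bar u_\delta\|_p\ge(2-o(1))\,q\ell_*R^{1/p}.
\]
The spaces $L^p$ of $\R^d$-valued functions are uniformly convex, with a modulus that does not depend on the measure. Therefore $\|u-\bar u_\delta\|_p=o(R^{1/p})$, which is the claim.
\end{proof}

\section{Examples}\label{s:ex}

In both examples, $d=2$ and $v=(1,0)$.

\subsection{Example 1: piecewise constant densities}\label{s:ex1}

We take the data of the two-dimensional simulation of \cite{DMR20}. The control region is $\omega=(5,7)\times(0,4)$, the measure $\mu^0$ is uniform on $(0,4)\times(1,3)$, and $\mu^1$ is uniform on $((8,14)\times(0,4))\setminus((9,13)\times(1,3))$. Here $S=8$ and $\{g=0\}=(0,1/4]$.

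For these ranks, the entry points are uniform on $\{5\}\times(1,3)$ and the exit points are uniform on $\{7\}\times(0,4)$. The distance is a convex function of the vertical displacement, so the monotone coupling is optimal. Theorem \ref{th:energy}, Item (i), gives
\[
C_p(8+\delta)^p\sim\frac{\ell^p}{4\,\delta^{p-1}},\qquad\ell=\int_0^1\sqrt{4+z^2}\,dz\approx2.08.
\]

For every rank, the monotone coupling only uses trips of length at most $\sqrt5$. Thus $K_\infty(\delta)\le\sqrt5/\delta$, and $S_M\le8+\sqrt5/M$ by \eqref{eq:equiv}. The choice $\varphi=\operatorname{dist}(\cdot,\{5\}\times[1,3])$ with $m\to0$ gives the opposite inequality. By Theorem \ref{th:speed}, Item (i),
\[
T_M=8+\frac{\sqrt5}M+O(M^{-2}).
\]
This expansion still holds if we keep only the first quarter of the crowd, \textit{i.e.} if $\mu^0$ and $\mu^1$ are uniform on $(3,4)\times(1,3)$ and $(13,14)\times(0,4)$. Then $\ell(m)\approx2.08<\sqrt5$ for all ranks, and Condition \ref{c:bot} fails only at the two ends of $Z=[1,2]$, where the fluxes jump. Without this condition, the delay is therefore not always given by the mean trip.

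\subsection{Example 2: a nondegenerate bottleneck}\label{s:ex2}

Let $\omega=(0,w)\times(0,1)$ with $0<w<1/2$. Take $C^2$ distribution functions $F,G$, with $F'$ supported in $[0,2]$ and $G'$ supported in $[1,3]$. Assume that $F>G$ on $(0,3)$, except at one time $t_*\in(1,2)$, where $F=G$, $F'=q>0$ and $(F-G)''=c>0$. Given probability densities $f_0,f_1$ on $(0,1)$, set
\[
\mu^0:=F'(-x_1)f_0(x_2)\,dx,\qquad\mu^1:=G'(3+w-x_1)f_1(x_2)\,dx.
\]
Then $S=3$, and $t_*$ is the only critical time. It is regular, and $\alpha_*,\beta_*$ have densities $f_0,f_1$ on the two vertical sides of $\omega$. Corollary \ref{cor} applies with $\gamma=c/(2q^3)$.

The best ordered schedule has energy $W_p(\alpha_*,\beta_*)^p\int_0^1(g+\delta)^{1-p}\,dm$, where $W_p$ is the $p$-Wasserstein distance. For $p\ge3/2$, its ratio to the optimal energy thus tends to $(W_p(\alpha_*,\beta_*)/\ell_*)^p$. Let $f_0$ be uniform on $(0,\frac13)\cup(\frac23,1)$, and obtain $f_1$ by moving a mass $w$ from the first interval to the second. Then $\ell_*\le2w$, while $W_p(\alpha_*,\beta_*)^p\ge3^{-p}w$. The limiting ratio is at least $6^{-p}w^{1-p}$, which is arbitrarily large for a thin control region.

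\appendix

\section{Proof of Lemma \ref{l:transv}}

We only consider $t^0$, since $t^1$ is obtained by reversing $v$. Cover $\partial\omega$ by finitely many Lipschitz graphs $\{(z,f(z))\}$, in suitable orthonormal coordinates. For each of them, the map
\[
\Psi(t,z):=\Phi_{-t}(z,f(z))
\]
is locally Lipschitz from an open subset of $\R^d$ to $\R^d$. It thus sends negligible sets to negligible sets. If $0<t^0(x)<\infty$, then $a(x)\in\partial\omega$, and $x=\Psi(t^0(x),z)$ for one of the graphs and some $z$. This proves Item (ii).

Call a point of one of the graphs \emph{bad} if $f$ is not differentiable there, or if $v$ is tangent to the graph there. We claim that the trajectories through bad points fill a negligible set. For points of the first kind, this follows from Rademacher's theorem. At a point $a=(z,f(z))$ of the second kind, write $v(a)=(e,\nabla f(z)\cdot e)$. Then $(z+he,f(z+he))=\Phi_h(a)+o(h)$, so that
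\[
\Psi(t+h,z+he)=\Psi(t,z)+o(h).
\]
The Jacobian of $\Psi$ therefore vanishes at each such $(t,z)$ where $\Psi$ is differentiable. The claim follows from the area formula, see \cite{EG92}.

Now let $x\notin\partial\omega$ lie outside this negligible set, with $t^0(x)<\infty$. If $x\in\omega$, then $t^0=0$ near $x$, and there is nothing to prove. Otherwise, let $\bar t(x)>0$ be the first time at which the trajectory of $x$ meets $\ob$. At this time the trajectory crosses the boundary transversally, coming from outside. Hence $v\cdot n<0$ at the crossing point, and $t^0(x)=\bar t(x)$. The function $t^0$ is upper semicontinuous, the function $\bar t$ is lower semicontinuous, and $\bar t\le t^0$ everywhere. Thus $t^0$ is continuous at $x$, and so is $a$. This proves Item (i).\hfill\qed

\end{document}
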